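\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\def\m{\mathcal}
\def\mb{\mathbb}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\hZ}{\widehat{\mathcal Z}}
\newcommand{\var}{\operatorname{var}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Laplace approximation for smooth misspecified models without a unique or nondegenerate pseudo-true parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the Laplace approximation to the marginal likelihood, computed with the observed information, remains valid when the Kullback--Leibler projection of the truth is not unique or has a singular Hessian. We assume independent and identically distributed data, a compact convex parameter space, a Lipschitz log-prior, and a log-likelihood with four continuous derivatives whose envelope has a fourth moment. The conclusions apply when the maximum likelihood estimator lies away from the boundary, at a point where the model is identified to first order. The relative error then tends to zero in probability, although the posterior need not become Gaussian and the complexity penalty can fall from $(d/2)\log n$ to $(d/4)\log n$. The bounds are non-asymptotic. If the fourth derivative is H\"older, the error is a negative power of $n$, times a factor that is polynomial in the dimension $d$ and exponential in the number of flat directions. With fewer than four derivatives the approximation can be wrong by a power of $n$.
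\end{abstract}

\section{Introduction}
Let $Y_1,\ldots,Y_n$ be independent draws from a distribution $\mb P$, analysed with a family of densities $\{p_\theta:\theta\in\Theta\}$, $\Theta\subset\Re^d$, and a prior density $\pi$. The family need not contain $\mb P$. Write $f_\theta=\log p_\theta$ and $\ell(\theta)=\sum_{i=1}^n f_\theta(Y_i)$, let $\hth$ be a measurable maximizer of $\ell$, and let $\hH=-\nabla^2\ell(\hth)$ be the observed information. The normalizing constant of the posterior $\gamma$ and its Laplace approximation \citep{tierney} are
\begin{equation}\label{eq:Z}
\m Z_\gamma=\int_\Theta e^{\ell(\theta)}\pi(\theta)\,d\theta,
\qquad
\hZ=e^{\ell(\hth)}\,\pi(\hth)\,(2\pi)^{d/2}\,|\hH|^{-1/2}.
\end{equation}
Replacing $|\hH|$ by $n^d$ and dropping bounded factors gives the criterion of \citet{schwarz}.

Justifications of \eqref{eq:Z} ask the average log-likelihood to have a single peak with curvature bounded away from zero. This is so in the classical theory \citep{kass}, under misspecification \citep{kleijn,lv}, and in growing dimension \citep{barber}. The expansions of \citet{katsevich} reach almost to $d=o(n)$, and require the higher derivatives to be small in the metric of the Hessian. \citet{bp}, the starting point of this article, argued that evidence bounds should not depend on a Gaussian limit for the posterior. They determined $\log\m Z_\gamma$ up to terms of order $d$, assuming that $\mb E\ell$ lies between two quadratics near a pseudo-true parameter and that the posterior concentrates there.

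For a correct model, a single curved peak follows from identifiability and nonsingular Fisher information. For an incorrect model it does not. The truth can be equally close to a whole manifold of distributions in the model, or can sit at a centre of curvature of the model. The usual hypothesis is therefore an assumption on the unknown $\mb P$, and guarantees based on it deteriorate near such distributions. Singular learning theory \citep{watanabe09} excludes these cases through its condition of relatively finite variance. The closest results we know are those of \citet{watanabe10}, who treats a one-parameter example with a quartic divergence by expanding about the empirical optimum, and \citet{nagayasu}, who allow finitely many optimal distributions, with relatively finite variance near each.

We show that the hypothesis can be dropped. For a model with four derivatives, $\hZ$ is accurate whatever the shape of $\mb E\ell$, provided $\hth$ falls at an interior point where the model is identified to first order (Theorem \ref{thm:main}). Sampling noise supplies curvature of order at least $n^{1/2}$ in every direction. The cubic and quartic Taylor terms can then be of order one across the posterior, which may fail to be Gaussian in the limit. With high probability, however, they combine into a change of variables that preserves volume, and so they leave the integral unchanged. Four is the exact number of derivatives needed (Theorem \ref{thm:sharp}).

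The proof draws on several earlier ideas. The curvature bound is a finite-sample relative of the uniqueness of Gaussian maxima \citep{kim} and of generic quadratic growth under linear perturbations \citep{dil}. We obtain it by resampling, as in the theory of algorithmic stability \citep{bousquet}. Bounding third derivatives through positivity goes back to \citet{fp}. Counting nearly degenerate critical points through Taylor polynomials and B\'ezout's inequality is in the spirit of \citet{yomdin}.

\section{Main result}\label{sec:main}
Expectations and variances refer to $\mb P$. Subtracting $f_{\theta_1}$ from every $f_\theta$, for one fixed $\theta_1$, changes neither $\gamma$ nor $\m Z_\gamma/\hZ$, and we do so whenever we take expectations. Put $\ell_r=\ell-\mb E\ell$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a multilinear form, and $C$ denotes an absolute constant that may change between occurrences. All bounds are expressed through one number $L\ge\max(2,d)$, which may depend on $n$.

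\begin{assumption}[Likelihood]\label{ass:lik}
The set $\Theta$ is compact and convex with diameter at most $L$. For $\mb P$-almost every $y$, the map $\theta\mapsto f_\theta(y)$ is four times continuously differentiable, and $\|\nabla^jf_\theta(y)\|\le B(y)$ for $\theta\in\Theta$ and $1\le j\le4$, where $\mb EB(Y_1)^4\le L^4$.
\end{assumption}
\begin{assumption}[Prior]\label{ass:prior}
The function $\log\pi$ is $L$-Lipschitz on $\Theta$.
\end{assumption}

Three further objects appear in the theorem. First, let $\sigma^2(\theta,\tilde\theta)=\var\{f_\theta(Y_1)-f_{\tilde\theta}(Y_1)\}$, and define the set of \emph{regular points}
\[
\m R=\big\{\theta\in\Theta:\ \operatorname{dist}(\theta,\partial\Theta)\ge1/L,\ \ \sigma(\theta,\tilde\theta)\ge\|\theta-\tilde\theta\|/L\ \text{ for all }\tilde\theta\in\Theta\big\}.
\]
Some restriction of this kind is unavoidable, because \eqref{eq:Z} can fail at boundary points and at unidentified points even for a correct model. The definition does not involve the shape of $\mb E\ell$. We explain in \S\ref{sec:reg} that it is essentially a condition on the model.

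Second, let $k\in\{1,\ldots,d\}$ be any integer such that $-\nabla^2\mb Ef_\theta$ has at most $k$ eigenvalues below $1/L$ at each $\theta$ with $\mb Ef_\theta\ge\max_{\tilde\theta}\mb Ef_{\tilde\theta}-1/L$. It bounds the number of flat directions. The choice $k=d$ is always allowed.

Third, the continuity of the fourth derivative is measured by
\[
\omega=n^{-1/12}+\mb E\sup_{\|\theta-\tilde\theta\|\le n^{-1/8}}\big\|\nabla^4f_\theta(Y_1)-\nabla^4f_{\tilde\theta}(Y_1)\big\|.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold under Assumptions \ref{ass:lik} and \ref{ass:prior}, for every $\delta\in(0,1/2]$.

\smallskip\noindent
(i) If $n\ge(L/\delta)^C$, then with probability at least $1-\delta$, either $\hth\notin\m R$ or
\begin{equation}\label{eq:i}
(\delta/L)^C\,n^{1/2}I_d\preceq\hH\preceq(L/\delta)^C\,nI_d,
\qquad
\big|\log\m Z_\gamma-\log\hZ\big|\le C\,d\log(L/\delta),
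\end{equation}
and $\gamma\{\|\theta-\hth\|\le(L/\delta)^Cn^{-1/4}\}\ge1-\delta$.

\smallskip\noindent
(ii) If $\omega\le\{\delta/(2^kL)\}^C$, then with probability at least $1-\delta$, either $\hth\notin\m R$ or
\begin{equation}\label{eq:ii}
\big|\log\m Z_\gamma-\log\hZ\big|\le\delta,
\end{equation}
and $\gamma$ is within $\delta$ in total variation of the law of $\hth+\zeta+q(\zeta)$. Here $\zeta\sim\m N_d(0,\hH^{-1})$, and $q$ is a data-dependent quadratic map for which $\zeta\mapsto\zeta+q(\zeta)$ is a bijection preserving volume.
\end{theorem}

The proof is in Appendix \ref{app:main}. If $\nabla^4f_\theta(y)$ is $\alpha$-H\"older in $\theta$ with constant $B(y)$, where $0<\alpha\le1$, then $\omega\le2Ln^{-\alpha/12}$. Part (ii) then applies with
\begin{equation}\label{eq:rate}
\delta=2^kL^2n^{-c\alpha}
\end{equation}
for an absolute $c>0$, as soon as this is at most $1/2$. Taking $k=d$, the bound is uniform over all $\mb P$ that satisfy the moment condition. For a fixed model no H\"older condition is needed.

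\begin{corollary}\label{cor:fixed}
Fix a model, a prior and a distribution $\mb P$ satisfying Assumptions \ref{ass:lik} and \ref{ass:prior}. Suppose that every maximizer $\theta^\ast$ of $\mb Ef_\theta$ is interior, that $\var\{\nabla f_{\theta^\ast}(Y_1)\}$ is nonsingular, and that $\sigma(\theta^\ast,\theta)>0$ for $\theta\ne\theta^\ast$. Then $\m Z_\gamma/\hZ\to1$ in probability.
\end{corollary}

The maximizers may form a continuum, and the Hessian of $\mb Ef_\theta$ may vanish on them. Of the two matrices in the sandwich covariance, only the variance of the score has to be invertible.

For fixed $L$ and $\delta$, \eqref{eq:i} places the penalty $\ell(\hth)-\log\m Z_\gamma$ between $(d/4)\log n$ and $(d/2)\log n$, up to a constant. At a regular point, misspecification can thus remove half of Schwarz's penalty, but no more. The lower end is attained; see \S\ref{sec:banana}.

The next result shows that the smoothness requirements are sharp.

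\begin{theorem}\label{thm:sharp}
Let $\Theta=[-1/2,1/2]$ with the uniform prior.

\smallskip\noindent
(i) For each $s\in[2,4)$ there are a model, a distribution $\mb P$ and a constant $c>0$ such that $\mb P(\m Z_\gamma/\hZ\ge n^c)\to1$. They satisfy the hypotheses of Corollary \ref{cor:fixed}, with the H\"older class $C^s$ in place of four continuous derivatives.

\smallskip\noindent
(ii) There is a fixed $L$ such that, for each large $n$, some model and distribution satisfy Assumptions \ref{ass:lik} and \ref{ass:prior} and have $\mb P(\hth\in\m R,\ \m Z_\gamma/\hZ\ge9)\ge1/6$.
\end{theorem}

By part (ii), a bound on the fourth derivative alone does not give a uniformly vanishing error, so a modulus such as $\omega$ must appear. We make no claim of sharpness for the exponent $c$ in \eqref{eq:rate}, which is small. We also do not know whether the factor $2^k$ is necessary. It limits \eqref{eq:ii} to $k$ of order $\log n$, although $d$ may grow like a small power of $n$.

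\section{Verification of assumptions}

\subsection{Regular points and proof of Corollary \ref{cor:fixed}}\label{sec:reg}
Let $\Theta^\ast$ be the compact set of maximizers in Corollary \ref{cor:fixed}. We claim that $\m R$ contains a neighborhood of $\Theta^\ast$ when $L$ is large. Otherwise there are $\theta_j\to\theta^\ast\in\Theta^\ast$ and $\tilde\theta_j\to\tilde\theta$ with $\sigma(\theta_j,\tilde\theta_j)<\|\theta_j-\tilde\theta_j\|/j$. If $\tilde\theta\ne\theta^\ast$, this gives $\sigma(\theta^\ast,\tilde\theta)=0$. If $\tilde\theta=\theta^\ast$, it gives $\var(v'\nabla f_{\theta^\ast})=0$ for a limit point $v$ of $(\theta_j-\tilde\theta_j)/\|\theta_j-\tilde\theta_j\|$. Both are excluded, which proves the claim. The uniform law of large numbers now gives $\mb P(\hth\in\m R)\to1$, and $\omega\to0$ by dominated convergence. Theorem \ref{thm:main}(ii) with $k=d$ proves the corollary.

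Suppose the $p_\theta$ have a common support on which $\mb P$ has a positive density. A function that is constant $\mb P$-almost surely is then constant almost surely under the model. Hence the two variance conditions hold wherever the model is identifiable and the score has a nonsingular variance under the model. Quantitatively, if $\mb P=\epsilon\mb P_0+(1-\epsilon)\mb P_1$, then $\sigma^2$ is at least $\epsilon$ times its value under $\mb P_0$, whatever $\mb P_1$ is.

\subsection{Generalized linear models with a general link}
Let $Y=(x,y)$ and $f_\theta=y\,\eta(x'\theta)-a(x'\theta)$, where $\eta$ and $a$ are fixed functions with five continuous derivatives and $\eta^{(1)}>0$. Examples are probit regression and nonlinear least squares with a monotone link. Let $\Theta$ be a ball of fixed radius about the origin, with the restriction of a product of Laplace densities of fixed scale as prior. Suppose that
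\[
\|x\|\le1,\qquad\mb Ey^4\le c_0,\qquad\mb E\{\var(y\mid x)\,xx'\}\succeq I_d/(c_0d).
\]
The first five derivatives of $f_\theta$ are bounded by a constant times $1+|y|$, and
\[
\sigma^2(\theta,\tilde\theta)\ge\mb E\big[\var(y\mid x)\{\eta(x'\theta)-\eta(x'\tilde\theta)\}^2\big]\ge c_1\|\theta-\tilde\theta\|^2/d
\]
for a constant $c_1>0$. We may therefore take $L$ proportional to $d$, and all points at distance at least $1/L$ from the boundary are regular. No form is assumed for $\mb E(y\mid x)$, and $\mb E\ell$ need not be concave. For a small $c_2>0$, the error \eqref{eq:rate} vanishes uniformly over these distributions when $d\le c_2\log n$. It also vanishes for $d\le n^{c_2}$ when $k\le c_2\log n$.

\subsection{A posterior that is not asymptotically Gaussian}\label{sec:banana}
Fix $d\ge2$. Take the model $\m N_{d+1}\{(\theta,\|\theta\|^2),I\}$ on $\|\theta\|\le2$, a uniform prior, and $\mb P=\m N_{d+1}\{(0,3/2),I\}$. Write the sample mean as $(0,3/2)+n^{-1/2}(\xi,\xi_0)$. The vector $(\xi,\xi_0)$ is standard normal for every $n$, so we may use the same vector for all $n$. Up to a constant,
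\[
\ell(\theta)=n^{1/2}\xi'\theta-\frac n2\big(\|\theta\|^2-1-n^{-1/2}\xi_0\big)^2.
\]
The pseudo-true parameters form the unit sphere. Corollary \ref{cor:fixed} applies because $\sigma(\theta,\tilde\theta)\ge\|\theta-\tilde\theta\|$.

Here $\hth=r\xi/\|\xi\|$, where $r\to1$ and $2r\{n^{1/2}(r^2-1)-\xi_0\}=\|\xi\|$. Put $\theta=(1+n^{-1/2}z)\xi/\|\xi\|+n^{-1/4}w$ with $w\perp\xi$. In these coordinates $\ell(\theta)-\ell(\hth)$ converges locally uniformly, together with its derivatives, to
\[
-\tfrac12\|\xi\|\,\|w\|^2-\tfrac12\big(2z+\|w\|^2-\xi_0-\|\xi\|/2\big)^2.
\]
Thus $|\hH|\sim4\|\xi\|^{d-1}n^{(d+1)/2}$, and the penalty is $\{(d+1)/4\}\log n$. Integrating over $z$ first shows that Laplace's formula is exact for the limiting function. By Corollary \ref{cor:fixed} and Scheff\'e's lemma, the posterior of $(w,z)$ converges in total variation, in probability, to the corresponding law. Under that law the conditional mean of $z$ is quadratic in $w$. So no sequence of Gaussian distributions approximates the posterior, and the standardized third derivative does not tend to zero.

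For the penalty $(d/4)\log n$, take the mean $(\theta,(1-\|\theta\|^2)^{1/2})$ on $\|\theta\|\le1/2$ and $\mb P=\m N_{d+1}(0,I)$. Then the law of $(\hth,n^{-1/2}\hH)$ does not depend on $n$, and $\hth$ is regular with positive probability.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Put $T=L/\delta\ge\max(4,d)$ and $N=n^{1/4}$. In this appendix and in \S\ref{sec:cum}, both $a\lesssim b$ and $a=O(b)$ mean $|a|\le T^Cb$. We work on the event $\{\hth\in\m R\}$, and discard a bounded number of events, each of probability at most $C\delta$. We obtain the conclusions with $C\delta$ in place of $\delta$, which suffices after replacing $\delta$ by a small fixed multiple of itself. Under either hypothesis of the theorem, $N$ may be taken larger than any fixed power of $T$.

\subsection{Local bounds}
On the convex set $U=N(\Theta-\hth)$, which contains the ball of radius $N/L$, define
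\[
h(u)=\ell(\hth)-\ell(\hth+u/N)\ge0.
\]
Then $\nabla h(0)=0$. Write $A=\nabla^2h(0)=\hH/N^2$, $\Gamma=\nabla^3h(0)$, $Q=\nabla^4h(0)$ and $\|u\|_A^2=u'Au$. We abbreviate $\Gamma[u,u,u]$ to $\Gamma[u^3]$, and similarly for other forms. By Markov's inequality we may assume that, on $U$,
\begin{equation}\label{eq:der}
\|\nabla^jh\|\le TN^{4-j}\quad(1\le j\le4),
\qquad
\|\nabla^4h(u)-\nabla^4h(\tilde u)\|\le T\omega\quad\text{if }\|u-\tilde u\|\le N^{1/2}.
\end{equation}
Let $t=\delta/L^C$, with $C$ from Theorem \ref{thm:growth} below. Apply that theorem with $(\lambda N,\lambda/(tN))$ in place of $(\lambda,r)$. For any given $\lambda\ge1/N$ it lets us assume that
\begin{equation}\label{eq:growth}
h(u)>\lambda\|u\|\quad\text{for all }u\in U\text{ with }\|u\|\ge\lambda/t.
\end{equation}
We use \eqref{eq:growth} for three values of $\lambda$. The choice $\lambda=1$ gives
\begin{equation}\label{eq:ubound}
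\|u\|\le1/t+h(u),\qquad u\in U.
\end{equation}
The choice $\lambda=ts$ with $s=(t/T)^{1/2}$ gives, for every unit vector $v$,
\[
2ts^2\le h(sv)+h(-sv)\le s^2v'Av+Ts^4/12.
\]
Hence $A\succeq tI$, and so $\|u\|\lesssim\|u\|_A$. Together with \eqref{eq:der}, this proves the bounds on $\hH$.

Next, for a unit vector $v$ put $s=\|v\|_A/(LT^{1/2})\le N/L$. Positivity of $h$ gives
\[
0\le h(\pm sv)\le s^2\|v\|_A^2/2\pm s^3\Gamma[v^3]/6+Ts^4/24,
\]
so that $|\Gamma[v^3]|\le3\|v\|_A^2/s+Ts/4\lesssim\|v\|_A$. Polarizing over unit vectors and then rescaling yields
\begin{equation}\label{eq:cubic}
|\Gamma[u_1,u_2,u_3]|\lesssim\|u_1\|_A\|u_2\|\|u_3\|+\|u_1\|\|u_2\|_A\|u_3\|+\|u_1\|\|u_2\|\|u_3\|_A.
\end{equation}
In particular, $\Gamma$ and $Q$ have norm $O(1)$ with respect to $\|\cdot\|_A$.

\subsection{Proof of part (i)}
Define
\[
I(u)=(2\pi)^{-d/2}|A|^{1/2}e^{-h(u)}\,\pi(\hth+u/N)/\pi(\hth)
\]
on $U$, and $I=0$ elsewhere. Then $\int I=\m Z_\gamma/\hZ$, and $I$ is proportional to the posterior density of $u$.

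Taylor's formula, \eqref{eq:der} and \eqref{eq:cubic} give
\begin{equation}\label{eq:taylor}
h(u)=\|u\|_A^2/2+O\big(\|u\|_A\|u\|^2+\|u\|^4\big),\qquad u\in U.
\end{equation}
With \eqref{eq:ubound}, this implies $\|u\|_A^2\lesssim h(u)+\|u\|^4\lesssim\{1+h(u)\}^4$. By \eqref{eq:ubound} again, the prior ratio is at most $e^{L\|u\|/N}\le e^{1+h(u)/2}$. Therefore, for some $K=T^C$,
\[
I(u)\le e^2|A|^{1/2}\exp\{-2(\|u\|_A/K)^{1/2}\}.
\]
The integral of $\exp\{-(\|x\|/K)^{1/2}\}$ over $\Re^d$ is $K^d(2d)!$ times the volume of the unit ball. Hence
\begin{equation}\label{eq:tail}
\int_{\|u\|_A\ge\rho}I(u)\,du\le T^{Cd}\exp\{-(\rho/K)^{1/2}\},\qquad\rho\ge0.
\end{equation}
Taking $\rho=0$ gives $\int I\le T^{Cd}$. On an ellipsoid $\{\|u\|_A\le T^{-C}\}\subset U$ we have $h\le1$ by \eqref{eq:taylor}, and the prior ratio is at least $1/e$. This gives $\int I\ge T^{-Cd}$ and proves \eqref{eq:i}. Since $d\log T\le T^2$, the concentration statement follows from \eqref{eq:tail} with $\rho$ a large fixed power of $T$.

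\subsection{Proof of part (ii)}
Let $g$ be a $C^4$ function, $u$ a point with $\nabla^2g(u)\succ0$, and $v$ a vector. For small $s$ let $u(s)$ solve $\nabla g\{u(s)\}=\nabla g(u)+sv$ with $u(0)=u$. Define $\kappa_j(v)$ to be the derivative of order $j-1$ of $v'u(s)$ at $s=0$. Implicit differentiation gives, with $x=(\nabla^2g)^{-1}v$ and all derivatives taken at $u$,
\begin{equation}\label{eq:kappa}
\begin{gathered}
\kappa_2(v)=v'x,\qquad\kappa_3(v)=-\nabla^3g[x^3],\\
\kappa_4(v)=3\,\nabla^3g[x,x,\cdot]'(\nabla^2g)^{-1}\nabla^3g[x,x,\cdot]-\nabla^4g[x^4].
\end{gathered}
\end{equation}
We call these the \emph{formal cumulants} of $g$ at $u$. Each $\kappa_j$ is a homogeneous polynomial of degree $j$, and we write $\|\kappa_j\|=\sup_{\|v\|=1}|\kappa_j(v)|$. The following lemma is the main step of the proof. It is proved in \S\ref{sec:cum}.

\begin{lemma}\label{lem:cum}
Let $0<\tau\le1$ and $\omega\le\{\tau/(2^kT)\}^C$ for a sufficiently large absolute $C$. Outside an event of probability at most $C\delta$, if $\hth\in\m R$, the formal cumulants of $h$ at $0$ satisfy $\|\kappa_3\|,\|\kappa_4\|\le2\tau$.
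\end{lemma}

Let $S\ge1$, to be chosen as a fixed power of $T$, and apply the lemma with $\tau=S^{-5}$. Write $u=w+z$, where $w$ and $z$ lie in the spans of the eigenvectors of $A$ with eigenvalues at most $S^2$ and above $S^2$, respectively. Put $\phi(w)=A^{-1}\Gamma[w,w,\cdot]/2$, and let $\phi_1(w)$ and $\phi_2(w)$ be its components in these two spaces. By \eqref{eq:cubic}, $\|\phi_2(w)\|_A\lesssim\|w\|_A^2$ whatever $S$ is.

The map $w+z\mapsto w+z-\phi_2(w)$ is a bijection with Jacobian one. It sends $\m N_d(0,A^{-1})$ to the law with density
\[
\nu(u)=(2\pi)^{-d/2}|A|^{1/2}\exp\big\{-\|w\|_A^2/2-\|z+\phi_2(w)\|_A^2/2\big\}.
\]
Under $\nu$ the mean of $\|u\|_A$ is $O(1)$. By Markov's inequality and \eqref{eq:tail}, there is a $\rho=T^C$, independent of $S$, such that $I$ and $\nu$ each have mass at most $\delta$ outside $E=\{\|u\|_A\le\rho\}\subset U$.

On $E$ we have $\|w\|,\|w\|_A,\|z\|_A\lesssim1$, as well as $\|z\|\lesssim1/S$ and $\|Aw\|\lesssim S$. By \eqref{eq:cubic}, the terms $\Gamma[w,z,z]$ and $\Gamma[z^3]$ are $O(1/S)$. So is $Q[u^4]-Q[w^4]$. Taylor's formula and \eqref{eq:der} now give
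\begin{align*}
h(u)&=\frac{\|w\|_A^2+\|z\|_A^2+\Gamma[w,w,z]}2+\frac{\Gamma[w^3]}6+\frac{Q[w^4]}{24}+O(S^{-1}+\omega)\\
&=\frac{\|w\|_A^2+\|z+\phi_2(w)\|_A^2}2-\frac{\kappa_3(Aw)}6-\frac{\kappa_4(Aw)}{24}+\frac{\|\phi_1(w)\|_A^2}2+O(S^{-1}+\omega).
\end{align*}
The second line completes the square and uses $\kappa_4(Aw)=12\|\phi(w)\|_A^2-Q[w^4]$.

The two cumulant terms are $O(\tau S^4)=O(1/S)$. Moreover, $2\|\phi_1(w)\|_A$ is the supremum of $\Gamma[w,w,\tilde w]$ over $\tilde w$ in the first space with $\|\tilde w\|_A\le1$. Such vectors have $\|A\tilde w\|\le S$, so polarization of $\kappa_3$ gives $\|\phi_1(w)\|_A\lesssim\tau S^3$. The logarithm of the prior ratio is $O(1/N)=O(\omega)$. Altogether,
\[
\log\{I(u)/\nu(u)\}=O(S^{-1}+\omega),\qquad u\in E.
\]
Take $S$ to be a large enough fixed power of $T$, and then take the constant in the hypothesis of (ii) large enough. Then Lemma \ref{lem:cum} applies, and the right side is at most $\delta$ in absolute value. It follows that $\int|I-\nu|\le C\delta$, which gives both assertions of part (ii). \qed

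\section{Behavior of the likelihood near its maximum}

\subsection{Growth away from the maximizer}
We use two standard estimates, whose proofs are recalled in Appendix \ref{app:aux}.

\begin{lemma}\label{lem:std}
(i) Under Assumption \ref{ass:lik}, $\mb E\sup_{\theta\in\Theta}\|\nabla^j\ell_r(\theta)\|\le L^Cn^{1/2}$ for $j=1,2$ and every $n$.

(ii) Let $X_1,\ldots,X_m$ be independent copies of a centered vector in $\Re^k$, with $k\le L$ and $\mb E\|X_1\|^3\le8L^3$. Let $\xi$ be centered Gaussian with the same covariance. Then $|\mb E\varphi(m^{-1/2}\sum_iX_i)-\mb E\varphi(\xi)|\le L^Cm^{-1/6}$ for every $1$-Lipschitz function $\varphi$.
\end{lemma}

The next result takes the place of assumptions on curvature and posterior concentration.

\begin{theorem}\label{thm:growth}
Under Assumption \ref{ass:lik}, for all $\lambda\ge1$ and $r>0$,
\[
\mb P\Big\{\hth\in\m R,\ \ \ell(\hth)-\ell(\theta)\le\lambda\|\theta-\hth\|\ \text{ for some }\theta\in\Theta\text{ with }\|\theta-\hth\|\ge r\Big\}\le\frac{L^C\lambda}{r\,n^{1/2}}.
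\]
\end{theorem}

\begin{proof}
We show that a distant near-maximizer would let fresh observations raise the maximum by more than they can on average. We may assume $r\le L$. Put $a=1/(14L^5)$ and $m=\lceil(4\lambda/a)^2\rceil$, so that $4\lambda/a\le m^{1/2}\le8\lambda/a$. If $m>n$ the asserted bound exceeds one, so assume $m\le n$. Let $G=\sup_\Theta\|\nabla\ell_r\|$.

Let $\ell^+$ be the log-likelihood of $m$ fresh observations from $\mb P$, and put $\tilde\ell=(1-m/n)\ell+\ell^+$. Replacing any $m$ of the original observations by the fresh ones gives a function with the law of $\ell$. The average of these functions over all subsets of size $m$ is $\tilde\ell$. By convexity of the maximum, $\mb E\max\tilde\ell\le\mb E\{\ell(\hth)\}$. Also $\mb E\{\tilde\ell(\hth)\}=\mb E\{\ell(\hth)\}-(m/n)\mb E\{\ell_r(\hth)\}$. Since $\ell_r(\theta_1)=0$, we have $\ell_r(\hth)\le LG$, and Lemma \ref{lem:std}(i) gives
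\begin{equation}\label{eq:gain}
\mb E\{\max\tilde\ell-\tilde\ell(\hth)\}\le L^Cm/n^{1/2}.
\end{equation}

Condition on the original data. Suppose the event in the theorem occurs, with $\theta$ as stated there and $\Delta=\|\theta-\hth\|$. Suppose also that $mG/n\le am^{1/2}/4$. Then
\[
\tilde\ell(\theta)-\tilde\ell(\hth)=\ell(\theta)-\ell(\hth)-\frac mn\{\ell_r(\theta)-\ell_r(\hth)\}+W\ge W-am^{1/2}\Delta/2,
\]
where $W$ is $\ell^+(\theta)-\ell^+(\hth)$ minus its conditional mean. Conditionally, $\mb EW^2\ge m\Delta^2/L^2$ because $\hth\in\m R$, and $\mb EW^4\le48m^2L^4\Delta^4$. H\"older's inequality gives
\[
\mb E\max(W,0)=\frac{\mb E|W|}2\ge\frac{(\mb EW^2)^{3/2}}{2(\mb EW^4)^{1/2}}\ge am^{1/2}\Delta.
\]
The variable $\max\tilde\ell-\tilde\ell(\hth)$ is nonnegative, so it is at least $\max(W,0)-am^{1/2}\Delta/2$. Its conditional mean is therefore at least $am^{1/2}r/2$. By \eqref{eq:gain}, the data sets just considered have probability at most $2L^Cm^{1/2}/(arn^{1/2})$.

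Finally, Markov's inequality gives $\mb P(mG/n>am^{1/2}/4)\le4L^Cm^{1/2}/(an^{1/2})$. Add the two bounds and use $m^{1/2}\le8\lambda/a$ and $r\le L$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cum}}\label{sec:cum}
We hold out a small part of the sample. Near $\hth$ the remaining data determine a quartic polynomial, and the held-out data add an almost Gaussian linear term. The following lemma, proved in Appendix \ref{app:aux}, deals with that situation.

\begin{lemma}\label{lem:poly}
Let $p$ be a polynomial of degree at most four on $\Re^k$, and let $K,\tau,\varsigma>0$. Let $\m E$ be the set of vectors $\nabla p(w)$, where $w$ ranges over the points at which $\nabla^2p(w)\succ0$ and the formal cumulants of $p$ satisfy
\[
\max(\|\kappa_2\|,\|\kappa_3\|)\le K,\qquad\max(\|\kappa_3\|,\|\kappa_4\|)>\tau.
\]
If $\xi$ is Gaussian with covariance at least $\varsigma^2I_k$, then $P(\xi\in\m E)\le C^kK/(\tau\varsigma)$.
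\end{lemma}

We keep the conventions and events of Appendix \ref{app:main}. By $A\succeq tI$ and \eqref{eq:cubic}, there is a deterministic $K=T^C$ such that $h$ has $\|\kappa_2\|,\|\kappa_3\|\le K-1$ at $0$. Choose $M=(2^kT)^C/\tau$ so that the bound in Lemma \ref{lem:poly} is at most $\delta$ for $\varsigma=M/(2L)$. Put
\[
m=\lceil M^2N^2\rceil,\qquad\varepsilon=M^{11}\omega.
\]
The hypothesis on $\omega$ makes $\varepsilon/\tau$ smaller than any required fixed power of $1/T$. Since $\omega\ge N^{-1/3}$, it also gives $m\le n/2$ and $T^CM\le N^{1/2}$. Implied constants below do not depend on $M$.

\medskip\noindent\textbf{Holding out observations.}
Let $\ell_{1,r}$ and $\ell_{2,r}$ be the centered log-likelihoods of the first $n-m$ and the last $m$ observations. Put $\ell^\circ=\ell-\ell_{2,r}=\mb E\ell+\ell_{1,r}$, and let $\theta_0$ be a maximizer of $\ell^\circ$ that depends only on the first $n-m$ observations. By Lemma \ref{lem:std}(i), the envelope bound and Markov's inequality, we may assume that on $\Theta$
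\begin{equation}\label{eq:held}
\|\nabla^j\ell_{1,r}\|\lesssim N^2,\quad\|\nabla^j\ell_{2,r}\|\lesssim MN\quad(j=1,2),
\qquad
\|\nabla^j\ell_{2,r}\|\lesssim M^2N^2\quad(j=3,4).
\end{equation}
Let $u_0=N(\theta_0-\hth)$. Since $\ell^\circ(\theta_0)\ge\ell^\circ(\hth)$, we have $h(u_0)\le\ell_{2,r}(\hth)-\ell_{2,r}(\theta_0)\lesssim M\|u_0\|$. The third use of \eqref{eq:growth}, with $\lambda=T^CM$, gives $\|u_0\|\lesssim M$.

It follows that $\theta_0$ is interior, so $\nabla\ell^\circ(\theta_0)=0$. For a unit vector $v$, the standard deviation of $v'\nabla f_\theta(Y_1)$ is $L$-Lipschitz in $\theta$, and it is at least $1/L$ at any $\theta\in\m R$. Hence
\begin{equation}\label{eq:score}
\var\{\nabla f_\theta(Y_1)\}\big|_{\theta=\theta_0}\succeq I_d/(4L^2).
\end{equation}

Let $A_0$, $\Gamma_0$ and $Q_0$ be the second, third and fourth derivatives of $x\mapsto-\ell^\circ(\theta_0+x/N)$ at $0$. The envelope bounds behind \eqref{eq:der} apply to this function too, with $2T$ in place of $T$. In particular $\|\Gamma_0\|\lesssim N$ and $\|Q_0\|\lesssim1$. By \eqref{eq:held}, $\theta_0$ maximizes $\mb Ef_\theta$ up to $O(N^{-2})$, and $A_0=-N^2\nabla^2\mb Ef_\theta|_{\theta=\theta_0}+O(1)$. Let $V_1$ be spanned by eigenvectors of $A_0$ for its $k$ smallest eigenvalues, and let $V_2=V_1^\perp$. The definition of $k$ and Weyl's inequality give
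\begin{equation}\label{eq:stiff}
A_0\succeq\{N^2/(2L)\}\,I\quad\text{on }V_2.
\end{equation}

\medskip\noindent\textbf{Reduction to a polynomial.}
Put $x=u-u_0$, so that $\hth$ corresponds to $\widehat x=-u_0$. With $b_0=\nabla\ell_{2,r}(\theta_0)/N=O(M)$, write
\begin{equation}\label{eq:expand}
h(u)=h(u_0)-b_0'x+A_0[x^2]/2+\Gamma_0[x^3]/6+Q_0[x^4]/24+R(x).
\end{equation}
The remainder $R$ consists of the Taylor remainder of $\ell^\circ$ and the nonlinear part of $\ell_{2,r}$. By \eqref{eq:der} for $\ell^\circ$ and by \eqref{eq:held}, its derivatives of orders one to four at $\widehat x$ are $O(M^3\omega+M^2/N)=O(M^3\omega)$. Differentiating \eqref{eq:expand} at $\widehat x$, where $\nabla h$ vanishes, gives
\[
\|A_0\widehat x\|\lesssim NM^2,\qquad\|A-A_0\|\lesssim NM.
\]
In the rest of this proof write $x=w+z/N$ with $w\in V_1$ and $z\in V_2$. By \eqref{eq:stiff}, $N\|z\|\lesssim\|A_0x\|$. Hence the coordinates $(\widehat w,\widehat z)$ of $\widehat x$ are $O(M^2)$. For any $x$ we also have $\|A_0x\|\le\|A\|^{1/2}\|x\|_A+\|A-A_0\|\|x\|\lesssim NM\|x\|_A$, and so
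\begin{equation}\label{eq:norms}
\|w\|+\|z\|\lesssim M\|x\|_A.
\end{equation}

Define
\[
g_0(w,z)=\frac{A_0[w^2]}2+\frac{\Gamma_0[w^3]}6+\frac{Q_0[w^4]}{24}+\frac{A_0[z^2]}{2N^2}+\frac{\Gamma_0[w,w,z]}{2N},
\qquad
p(w)=\min_{z\in V_2}g_0(w,z).
\]
Under \eqref{eq:stiff}, the minimizing $z$ is a quadratic function of $w$. Thus $p$ is a polynomial of degree at most four on $V_1$. Let $\m E\subset V_1$ be its set from Lemma \ref{lem:poly}.

\medskip\noindent\textbf{The linear term is close to a point outside $\m E$.}
The objects $\theta_0$, $V_1$, $p$ and $\m E$, and the events \eqref{eq:score} and \eqref{eq:stiff}, depend only on the first $n-m$ observations. Condition on values of these observations for which the two events hold. The projection $b_1$ of $b_0$ on $V_1$ is then a sum of $m$ independent and identically distributed centered vectors, and its covariance is at least $M^2/(4L^2)$ times the identity. Let $\xi$ be centered Gaussian with this covariance.

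Apply Lemma \ref{lem:std}(ii), rescaled by $m^{1/2}/N\le2M$, to the function $\min\{1,\operatorname{dist}(\cdot,V_1\setminus\m E)/s\}$. Since $m^{-1/6}\le\omega$, we obtain
\[
\mb P\{\operatorname{dist}(b_1,V_1\setminus\m E)\ge s\mid Y_1,\ldots,Y_{n-m}\}\le P(\xi\in\m E)+2L^CM\omega/s.
\]
The right side is at most $2\delta$ for some $s=O(M\omega)$. After discarding this event, there is a vector $b\in V_1\setminus\m E$ with $\|b-b_1\|\lesssim M\omega$.

\medskip\noindent\textbf{Comparison of formal cumulants.}
Regard $g=g_0(w,z)-b'w$ as a quartic polynomial in $u$. By \eqref{eq:expand}, $h-g-R$ is a constant plus a polynomial in $(w,z)$. Its terms are multiples of
\[
(b-b_1)'w,\qquad b_0'z/N,\qquad\Gamma_0[w,z,z]/N^2,\qquad\Gamma_0[z^3]/N^3,
\]
and of the terms of $Q_0[x^4]$ that contain $z/N$. Each has a coefficient of norm $O(M\omega)$. Hence the derivatives of $h-g$ in $(w,z)$, of orders one to four, are $O(M^7\omega)$ at $(\widehat w,\widehat z)$. By \eqref{eq:norms}, the corresponding derivatives in the coordinates $A^{1/2}u$ are $O(\varepsilon)$ at $u=0$.

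In these coordinates $g$ has gradient $O(\varepsilon)$, Hessian $I+O(\varepsilon)$, and third and fourth derivatives $O(1)$ at the origin. As $g$ is quartic, its Hessian is at least $I/2$ on a ball of radius $T^{-C}$. It therefore has a critical point $u^\ast$ with $\|u^\ast\|_A\lesssim\varepsilon$. Its derivatives of orders two to four at $u^\ast$ differ by $O(\varepsilon)$ from those of $h$ at $0$. The formulas \eqref{eq:kappa} hold in these coordinates with $A^{-1/2}v$ in place of $v$, and $\|A^{-1/2}v\|\lesssim\|v\|$. So the formal cumulants of $g$ at $u^\ast$ and of $h$ at $0$ differ in norm by $O(\varepsilon)$.

Let $(w^\ast,z^\ast)$ be the coordinates of $u^\ast$. Then $\nabla p(w^\ast)=b$, and $\nabla^2p(w^\ast)\succ0$ because it is a Schur complement in the Hessian of $g$. For $v\in V_1$, the equation $\nabla g(u)=sv$ says that $z$ minimizes $g_0(w,\cdot)$ and that $\nabla p(w)=b+sv$. Also $v'u-v'w$ is constant. By their definition, the formal cumulants of $p$ at $w^\ast$ are therefore those of $g$ at $u^\ast$, restricted to $V_1$. The second and third have norm at most $K$. Since $b\notin\m E$, the third and fourth have norm at most $\tau$. For $h$ at $0$ we conclude that
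\[
|\kappa_3(v)|,\ |\kappa_4(v)|\le\tau+O(\varepsilon)\qquad\text{for }v\in V_1,\ \|v\|\le1.
\]

Finally, for $v\in V_2$, \eqref{eq:norms} gives $\|A^{-1/2}v\|=\sup_{\|x\|_A\le1}v'z/N\lesssim M\|v\|/N$. As polynomials in $A^{-1/2}v$, the formal cumulants of $h$ have norm $O(1)$. Removing the $V_2$ component of a unit vector thus changes them by $O(M/N)=O(\varepsilon)$. Hence $\|\kappa_3\|,\|\kappa_4\|\le\tau+O(\varepsilon)\le2\tau$. \qed

\section{Some auxiliary results}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:poly}}
We use B\'ezout's inequality in the following form \citep[\S11.5]{bcr}. For a system of $r$ real polynomial equations in $r$ unknowns, the number of solutions with nonsingular Jacobian is at most the product of the degrees.

Fix a unit vector $v$, a vector $b\perp v$ and $j\in\{2,3\}$. The set
\[
\m C=\{(w,s):\ \nabla p(w)=b+sv,\ \ \nabla^2p(w)\succ0\}
\]
is a smooth curve, possibly disconnected or empty, on which $s$ is a local coordinate. Write $\kappa_j$ for $\kappa_j(v)$ at $w$. By definition, $d\kappa_j/ds=\kappa_{j+1}$ along $\m C$.

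For real $c$, a point of $\m C$ with $\kappa_j=c$ gives a solution $(w,x,s)$ of the $2k+1$ equations
\[
\nabla p(w)=b+sv,\qquad\nabla^2p(w)\,x=v,\qquad
\begin{cases}v'x=c&\text{if }j=2,\\-\nabla^3p(w)[x^3]=c&\text{if }j=3.\end{cases}
\]
The first $2k$ equations have degree at most three, and the last has degree at most four. The Jacobian of the first $2k$ in $(w,x)$ is block triangular with diagonal blocks $\nabla^2p(w)$, so it is invertible. The full Jacobian is therefore nonsingular whenever $\kappa_{j+1}\ne0$. Thus $\kappa_j$ takes each value at most $4\cdot9^k$ times on $\m C\cap\{\kappa_{j+1}\ne0\}$. The change of variables formula gives
\[
\int_{\m C\cap\{|\kappa_j|\le K\}}|\kappa_{j+1}|\,ds\le8K\,9^k.
\]
Consequently, the values of $s$ above which $\m C$ has a point with $|\kappa_j|\le K$ and $|\kappa_{j+1}|>\tau/2$ have Lebesgue measure at most $16K9^k/\tau$.

Given the projection $b$ of $\xi$ on $v^\perp$, the variable $v'\xi$ is Gaussian with variance at least $\varsigma^2$, so its density is at most $1/\varsigma$. Hence the probability that $\xi=\nabla p(w)$ for some $w$ with $\nabla^2p(w)\succ0$, $|\kappa_j(v)|\le K$ and $|\kappa_{j+1}(v)|>\tau/2$ is at most $16K9^k/(\tau\varsigma)$.

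By polarization, the Lipschitz constant of a cubic or quartic form on the unit ball is at most an absolute constant times its norm. There is therefore a fixed net of at most $C^k$ unit vectors on which every such form attains at least half its norm. A union bound over the net and over $j\in\{2,3\}$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:std}}
For (i), each of the at most $d^2$ partial derivatives of order $j$ is bounded by $B(y)$ and is $B(y)$-Lipschitz in $\theta$. After symmetrization, its empirical process is conditionally sub-Gaussian for the metric $\{\sum_iB(Y_i)^2\}^{1/2}\|\theta-\tilde\theta\|$. Dudley's entropy bound on a subset of $\Re^d$ of diameter $L$ gives an expected supremum of at most $Cn^{1/2}L(1+Ld^{1/2})$; see \citet[\S\S2.2--2.3]{vdvw}. Sum over the partial derivatives and use $d\le L$.

For (ii), let $\varphi_s$ be the convolution of $\varphi$ with $\m N_k(0,s^2I)$. Then $|\varphi-\varphi_s|\le sk^{1/2}$ and $\|\nabla^3\varphi_s\|\le C/s^2$. Replace the $X_i$ one at a time by independent copies of $\xi$, as in Lindeberg's method. This changes the mean of $\varphi_s$ by at most $CL^3s^{-2}m^{-1/2}$ in total. Take $s=m^{-1/6}$. \qed

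\subsection{Proof of Theorem \ref{thm:sharp}}
Given a function $F\ge0$ on $\Theta$, model a pair $(X,X^\dagger)$ as independent, with $X\sim\m N(\theta,1)$ and $X^\dagger$ Bernoulli with success probability $\exp\{\theta^2/2-F(\theta)-1\}$. Under $\mb P$, let $X\sim\m N(0,1)$ and $X^\dagger=1$. Up to terms free of $\theta$,
\[
f_\theta=\theta X-F(\theta),\qquad\ell(\theta)=n^{1/2}\xi\theta-nF(\theta),\qquad\xi\sim\m N(0,1).
\]
Here $\sigma(\theta,\tilde\theta)=|\theta-\tilde\theta|$, and the score has variance one. In this proof $O(\cdot)$ has its usual meaning.

\medskip\noindent\textbf{Part (i).}
Choose an integer $q\ge2$ with $(q+1)s<4q-2$, and set
\[
F(\theta)=\theta^{2q}+\psi(\theta),\qquad\psi(\theta)=\theta^{4q-2}\{1-\cos(\theta^{-q})\},\quad\psi(0)=0.
\]
The unique pseudo-true parameter is $0$. We have $\psi^{(j)}(\theta)=O(|\theta|^{4q-2-j(q+1)})$ for every $j$. For $|\tilde\theta|\le|\theta|$, use this bound with $j=\lfloor s\rfloor$ when $|\theta-\tilde\theta|\ge|\theta|^{q+1}$, and with $j=\lfloor s\rfloor+1$ otherwise. This shows that $\psi\in C^s$.

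Fix $\xi\ne0$ and let $n\to\infty$. The concave function $\ell_0(\theta)=n^{1/2}\xi\theta-n\theta^{2q}$ has its maximum at a point $\bar\theta$ with $r=|\bar\theta|\asymp n^{-1/(4q-2)}$. Within $r/2$ of $\bar\theta$ we have $-\ell_0^{(2)}\asymp r^{-2q}$ and $n\theta^{4q-2}\asymp1$. Since $\psi$ has a zero within $O(r^{q+1})$ of $\bar\theta$,
\[
\{\ell_0(\bar\theta)-\ell_0(\hth)\}+n\psi(\hth)=\ell_0(\bar\theta)-\ell(\hth)=O(r^2).
\]
Both terms on the left are nonnegative. Hence $\hth-\bar\theta=O(r^{q+1})$ and $\cos(\hth^{-q})\to1$, and differentiating $\psi$ twice gives $\hH\asymp r^{-2q-2}$. Thus $\hZ\asymp e^{\ell(\hth)}r^{q+1}$.

On the other hand, $\ell\ge\ell(\hth)-O(1)$ within $r^q$ of $\bar\theta$. So $\m Z_\gamma/\hZ$ is at least a positive constant times $1/r\asymp n^{1/(4q-2)}$. As the law of $\xi$ does not depend on $n$, the claim follows with $c=1/(4q)$.

\medskip\noindent\textbf{Part (ii).}
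With $N=n^{1/4}$, take
\[
F(\theta)=\frac{\theta^2}{2n^{1/2}}+\frac{1-\cos(100N\theta)}n.
\]
Its first four derivatives are bounded uniformly in $n$. In the variable $u=N\theta$, up to a constant,
\[
-\ell=(u-N\xi)^2/2+1-\cos(100u).
\]
Suppose $|\xi|\le1/4$, which has probability above $1/6$, and let $n$ be large. The minimum of the right side lies in $[0,(\pi/100)^2/2]$. The minimizer is therefore regular, and the second derivative there is at least $100^2/2$. The right side is everywhere at most $(u-N\xi)^2/2+2$. Hence $\m Z_\gamma/\hZ\ge\{1-o(1)\}\,100e^{-2}/\sqrt2$, which exceeds $9$ for large $n$. \qed

\end{document}
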